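# A short proof of identifiability for zero inflation in clustered binary response data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fulton, Liu, Haynie and Albert (2015) analyzed a dating violence survey with probit models in which an unknown fraction of the subjects answer "no" to every question. Their theoretical result is that one continuous covariate identifies both the estimating equation model and the mixed model. We give a shorter argument. The probability of being susceptible is the supremum of the analytically continued mean curve, so it can be identified first, without calculation, and divided out. We also prove the identifiability of the remaining probit mixed model, which the original argument assumes, under a necessary and sufficient condition on the random effects design.

## 1. Introduction

A health questionnaire often reaches people to whom it does not apply. A teenager who has never dated, for instance, may deny every item about dating violence, and this record looks the same as one from a peaceful relationship. Before a model is used to separate the two kinds of zeros, one should know that the distribution of the data determines its parameters.

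Zero-inflated regression was developed for counts [Lambert (1992); Hall (2000)]. For independent binary responses, Diop, Diop and Dupuy (2011) obtained identifiability of the logistic model from a continuous covariate, and Tomo, Eguchi and Yoneoka (2026) allowed the two parts of the model to share all covariates. Deb et al. (2018, Lemma 2.3) met the same question of an unknown factor multiplying a logit or probit curve, and treated the two links separately. Xia and Gustafson (2018) and Duan et al. (2021) covered discrete covariates in related misclassification models. Without zero inflation, identifiability of mixed models was studied by Butler and Louis (1997) for binary responses and by Wang (2013) for normal responses.

The result for zero-inflated clusters is in Section 3 of Fulton et al. (2015). They differentiate a ratio of probit curves twice, solve for the regression coefficients, and obtain the mixing probability last. For the mixed model they then decompose the covariance of the responses and invoke, without proof, the identifiability of the ordinary generalized linear mixed model (GLMM).

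We reverse the order and find the mixing probability first. One observation then removes the zero inflation from both models. Its ingredients are familiar. Reading a parameter from a limit of the regression function is identification at infinity [Chamberlain (1986)], and Elkan and Noto (2008) suggested the maximum of a regression function as an estimate of a labeling probability. Analyticity has been used in place of unbounded covariates by Fox et al. (2012), among others; a recent use for link functions is in arXiv:2612.27838. Our contribution is the resulting short and complete proof for the clustered model.

Section 2 sets out the models, and Section 3 states and proves the result. Section 4 examines the assumptions, Section 5 returns to the survey, and Section 6 concludes.

## 2. Method

Consider one subject, with responses $Y=(Y_1,\ldots,Y_J)'\in\{0,1\}^J$. The design matrices $X$ and $Z$ for the fixed and random effects have rows $X_j'$ and $Z_j'$, and their distribution does not involve the parameters. An unobserved indicator $S$, independent of the covariates, equals one with probability $p$. If $S=0$, then $Y=0$. If $S=1$, the subject is susceptible and $Y$ has conditional mass function $f$. Thus

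$$
\Pr(Y=y\mid X,Z)=(1-p)I(y=0)+p\,f(y\mid X,Z). \tag{2.1}
$$

We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

### 2.1. Mixed model

Here $f$ is a probit GLMM, which we write in its usual latent normal form:

$$
Y_j=S\cdot I(W_j>0),\qquad W=X\gamma+Zb+\varepsilon .
$$

The vectors $b\sim N(0,\Delta)$ and $\varepsilon\sim N(0,I_J)$ are independent of each other and of $(S,X,Z)$. The matrix $\Delta$ may be singular. Given the covariates, $W$ has the positive definite covariance matrix

$$
\Sigma=I_J+Z\Delta Z'.
$$

Its standard deviations are $s(Z_j)$, where $s(z)=\sqrt{1+z'\Delta z}$. We denote its correlations by $\rho_{jk}\in(-1,1)$, $j\ne k$.

### 2.2. Generalized estimating equations (GEE)

This model has no random effects, so we set $Z=0$. It specifies only the mean $\Phi(X_j'\beta)$ of a susceptible subject, which gives

$$
E(Y_j\mid X)=p\,\Phi(X_j'\beta). \tag{2.2}
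$$

A working correlation parameter is the correlation of $Y_j$ and $Y_k$, averaged over the covariates and over the pairs that share the parameter. The correlation is taken given $X$ for the marginal and unstructured specifications, and given $X$ and $S=1$ for the conditional specifications.

### 2.3. Marginal probabilities

In the mixed model, put $m_j=X_j'\gamma/s(Z_j)$. Standardizing $W$ gives

$$
E(Y_j\mid X,Z)=p\,\Phi(m_j),\qquad E(Y_jY_k\mid X,Z)=p\,\Phi_2(m_j,m_k;\rho_{jk})\quad(j\neq k), \tag{2.3}
$$

where $\Phi_2$ is the standard bivariate normal distribution function, with density $\phi_2$.

We need the classical fact that $\Phi_2(u,v;\rho)$ is strictly increasing in $\rho\in(-1,1)$ [Plackett (1954)]. To check it, write

$$
\Phi_2(u,v;\rho)=\int_{-\infty}^u\phi(w)\,\Phi\!\left(\frac{v-\rho w}{\sqrt{1-\rho^2}}\right)dw .
$$

The $\rho$-derivative of the integrand is $\phi_2(w,v;\rho)(\rho v-w)/(1-\rho^2)$, which equals $\partial\phi_2(w,v;\rho)/\partial w$. Locally uniformly in $\rho$, it is dominated by a multiple of $(1+|w|)\phi(w)$. Hence

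$$
\frac{\partial}{\partial\rho}\Phi_2(u,v;\rho)=\phi_2(u,v;\rho)>0. \tag{2.4}
$$

## 3. Model identifiability

Let $\mathcal D$ be the union over $j$ of the supports of $(X_j,Z_j)$. Fix an index $l$, and let $e_l$ be the $l$th unit vector. We use three conditions on the design.

- **(C1)** For each $j$ and almost every value $z$ of $Z_j$, there is an $x$ such that $(x+te_l,z)\in\mathcal D$ for uncountably many $t$.
- **(C2)** If a fixed vector $u$ satisfies $Xu=0$ almost surely, then $u=0$.
- **(C3)** If a fixed symmetric matrix $H$ and a scalar $\lambda$ satisfy $ZHZ'=\lambda I_J$ almost surely, then $H=0$, and hence $\lambda=0$.

Condition (C1) is the hypothesis of Fulton et al. that a continuous covariate belongs to $X$ but not to $Z$. An arbitrarily short interval of values is enough, and for GEE only one line is required. Condition (C2) excludes collinearity.

Condition (C3) concerns only the mixed model. It holds whenever, with positive probability, $Z$ has full column rank and fewer than $J$ columns. In that case $ZHZ'$ is singular, so $\lambda=0$, and the rank condition gives $H=0$.

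We also require that $p>0$ and that the continuous covariate has a nonzero coefficient. These two requirements, (C2) and (C3) are tacit in the original argument. Section 4.1 shows that the result is false without any one of them. Starred parameters below are unrestricted.

The proof rests on the following observation. *Let $p>0$, $p^*\ge0$ and $h\ne0$. If*

$$
p\,\Phi(a+ht)=p^*\Phi(a^*+h^*t) \tag{3.1}
$$

*for uncountably many real $t$, then $p=p^*$.*

Indeed, both sides are entire functions of $t$, and an uncountable set has a finite accumulation point, so (3.1) holds for every real $t$. The left side is not constant, so $h^*\neq0$. The suprema of the two sides are therefore $p$ and $p^*$. ∎

We begin with the estimating equations.

**(I)** *Assume (C1) and (C2), and let $p>0$ and $\beta_l\ne0$. If $(p^*,\beta^*)$ gives the same means (2.2) as $(p,\beta)$ almost surely, then $(p^*,\beta^*)=(p,\beta)$. The distribution of the data also determines the working correlation parameters.*

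By continuity, $p\Phi(x'\beta)=p^*\Phi(x'\beta^*)$ throughout $\mathcal D$. Along the line in (C1) this is (3.1), so $p=p^*$. Canceling $p$ and inverting $\Phi$ gives $X\beta=X\beta^*$ almost surely, and (C2) gives $\beta=\beta^*$. Once $p$ is known, (2.1) can be solved for $f$. All correlations are thus determined, both in the whole population and among susceptible subjects, and so are their averages. ∎

We turn to the mixed model.

**(II)** *Assume (C1)–(C3), and let $p>0$ and $\gamma_l\ne0$. If $(p^*,\gamma^*,\Delta^*)$ gives the same distribution of the data as $(p,\gamma,\Delta)$, then $(p^*,\gamma^*,\Delta^*)=(p,\gamma,\Delta)$.*

The two mean functions in (2.3) agree on $\mathcal D$ by continuity. Along a line from (C1), $z$ is fixed and their equality is (3.1), so $p=p^*$. By (2.1), $f=f^*$. If the ordinary GLMM is taken to be identifiable, as in Fulton et al., the proof ends here. The next two paragraphs prove that remaining step.

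Canceling $p$ and inverting $\Phi$ in the means gives

$$
\frac{x'\gamma}{s(z)}=\frac{x'\gamma^*}{s^*(z)},\qquad (x,z)\in\mathcal D. \tag{3.2}
$$

Subtracting (3.2) at two points of a line from (C1) yields $\gamma_l/s(z)=\gamma_l^*/s^*(z)$. Hence the constant $c=\gamma_l^*/\gamma_l$ is positive, and $s^*(Z_j)=c\,s(Z_j)$ almost surely for every $j$. Now (3.2) and (C2) give $\gamma^*=c\gamma$.

Since $m_j^*=m_j$, the second moments in (2.3) and the monotonicity (2.4) give $\rho^*_{jk}=\rho_{jk}$. The latent correlations agree and the standard deviations differ by the factor $c$, so $\Sigma^*=c^2\Sigma$. That is,

$$
Z(\Delta^*-c^2\Delta)Z'=(c^2-1)I_J\quad\text{almost surely}.
$$

By (C3), $c=1$ and $\Delta^*=\Delta$. Therefore $\gamma^*=\gamma$. ∎

## 4. Role of the assumptions

Nothing in this section is needed for the proofs above.

### 4.1. Degenerate models

If $p=0$, all responses vanish. If (C2) fails, a nonzero $u$ with $Xu=0$ can be added to the coefficients.

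To see that the continuous covariate must have an effect, take $J=2$ and a random intercept. Let the fixed effects be an intercept $\gamma_0$ and a continuous covariate with coefficient zero. Compare

$$
(p,\gamma_0,\Delta)=(1,\,0,\,1)\qquad\text{and}\qquad(p,\gamma_0,\Delta)=\bigl(3/4,\ \Phi^{-1}(2/3),\ 0\bigr).
$$

In the first case $\Phi(b)$ is uniform on $(0,1)$. Both cases give $EY_1=EY_2=1/2$ and $EY_1Y_2=1/3$, and these moments determine the law of a binary pair. Neither model identifies $p$.

Finally, suppose that (C3) fails for some $H\neq0$ and $\lambda$. Let $\Delta$ be positive definite and $\gamma\ne0$. For small $\delta>0$, set

$$
c=\sqrt{1+\delta\lambda},\qquad \gamma^*=c\gamma,\qquad \Delta^*=c^2\Delta+\delta H .
$$

Then $\Delta^*$ is positive definite and $\Sigma^*=c^2\Sigma$. Given the covariates, $W^*$ is distributed as $cW$, so the law of $Y$ is unchanged. Yet $\gamma^*\ne\gamma$ if $\lambda\ne0$, and $\Delta^*\ne\Delta$ if $\lambda=0$.

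Thus (C3) is necessary even for the ordinary GLMM, and it follows from the premise used by Fulton et al. It is not automatic. With a random intercept and slope at two fixed times, $Z$ is invertible and $H=(Z'Z)^{-1}$ violates it. If $\Delta$ is restricted to a linear space, such as the diagonal matrices, the proof of (II) needs (C3) only for $H$ in that space.

### 4.2. Categorical covariates

*Statements (I) and (II) remain true if "uncountably many" in (C1) is replaced by "three distinct."*

Only the observation about (3.1) needs a new proof, because the other steps use two points per line. We use the classical device of counting crossings. Replacing $t$ by $-t$ if necessary, assume $h>0$. Equality at $t_1<t_2<t_3$ forces $p^*>0$ and $h^*>0$, so both sides of (3.1) also tend to zero at $-\infty$. Rolle's theorem on $(-\infty,t_1)$, $(t_1,t_2)$ and $(t_2,t_3)$ gives three solutions of

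$$
p\,h\,\phi(a+ht)=p^*h^*\phi(a^*+h^*t).
$$

The logarithms of the two sides are quadratics, so they coincide. Integrating the displayed equality over the real line gives $p=p^*$. ∎

Two values do not suffice for the mean model, in agreement with Xia and Gustafson (2018). More generally, if the possible values of $x$ are linearly independent, every $p^*$ above the largest mean can be matched by some $\beta^*$. A count of distinct covariate vectors, as in the criterion that Fulton et al. quote from Follmann and Lambert (1991), therefore cannot by itself identify the mean model.

### 4.3. Other links and random effects distributions

Identifying $p$ does not require normal random effects. Let the inverse link $G$ be probit or logistic, and let $b$ have any distribution independent of $(S,X,Z)$. Along a line from (C1), the mean is $pF(a+\gamma_lt)$, where $F(u)=E\,G(u+z'b)$.

Both choices of $G$ are holomorphic and bounded on the strip $|\operatorname{Im}u|<1$. By the theorems of Fubini and Morera, so is $F$. On the real line $F$ increases from zero to one. These are the only properties of $\Phi$ used in the argument for (3.1). Hence $p$ is identified under (C1) when $p>0$ and $\gamma_l\ne0$, even if the competing models use different links and different random effects distributions.

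## 5. Dating violence data example

The survey analyzed by Fulton et al. has $J=10$ items and a random intercept, so (C3) holds. Since $Z_j$ takes only the value one, a single line suffices in (C1). For items of the reference question type the interaction terms vanish, and changing the depressive symptoms score moves one coordinate of $X_j$.

By Section 4.2, this score need not be regarded as continuous. Given a design of full rank, it is enough that the score has a nonzero coefficient and can take three values at one setting of the other covariates. The nonzero coefficient is an assumption, consistent with their marginal estimate of 0.192 (standard error 0.036).

## 6. Discussion

Zero inflation at the subject level multiplies every mean curve by the same constant, and analyticity lets any short piece of a curve determine that constant. This replaces the two differentiations, the algebra that follows them, and the covariance decomposition in the original proof. The only derivative needed for (I) and (II) is (2.4), and it serves the step that was previously assumed.

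The argument uses only first and second moments, so pairwise response probabilities already identify the mixed model. It relies on $p$ being constant, as in the original result. It also says nothing about precision, which may be poor when the observed part of the curve lies far below its supremum.
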